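\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{condition}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\ett}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dett}{\operatorname{det}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The speed of Franklin's leader election\\ with privately chosen numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

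\begin{abstract}
There are $n$ players on a ring. In every round each remaining player shows a
number, and only the peaks stay in the game. In Franklin's algorithm a player
shows the same random number throughout; in the variation of Janson, Lavault
and Louchard she draws a new one each time. How much can be gained, or lost, by
choosing the numbers in some other way?

We allow arbitrary dependence between the numbers of one player, assuming that
each number has a continuous distribution and that the sequences of different
players are independent and identically distributed. We prove that the limiting
proportion of players surviving $k$ rounds then lies between $3.09^{-k}$ and
$3^{-k}$, and equals $3^{-k}$ only if a player's first $k$ numbers are
independent. The mean number of rounds lies between $\log_{3.09}n-C$ and
$\log_3n+C$, for an absolute constant $C$. Thus no such rule is asymptotically
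slower than redrawing, and none saves $2.7\%$ of the rounds. The proof uses an
exact formula for the surviving proportion in terms of Fredholm determinants.

Among these rules, Franklin's leaves the smallest proportion after two rounds,
although it is not the fastest on a ring of $16$ players. Both general bounds
fail if players may borrow numbers from their neighbours.
\end{abstract}

\section{A general speed theorem}\label{S1}

Place $n$ players on a ring. In round $k=1,2,\dots$, every remaining player
shows a number. She survives if she is a \emph{peak}, that is, if her number
exceeds those of the nearest remaining players on both sides. Let $X_n$ be the
number of rounds until a single player is left; that player then stays for
ever.

Franklin \cite{Fr} lets each player use one number in all rounds. Janson,
Lavault and Louchard \cite{JLL} analysed the variation with independent numbers
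in every round, for which $\E X_n=\log_3n+O(1)$. They noticed that the two
versions differ, but only slightly. After two rounds the limiting proportion of
survivors is $1/9$ if the numbers are redrawn and $0.10968\ldots$ if they are
kept.

There are many other possibilities. A player could add noise to her number,
reverse it, apply a chaotic map to it, or return to a number that she has used
before. We ask whether any such rule is slower than redrawing, and whether any
is much faster. The rules that we allow are the following.

\begin{condition}\label{C1}
Each player has a \emph{type}, which is a random sequence
$(\xi_1,\xi_2,\dots)$, and she shows $\xi_k$ in round $k$. The types of
different players are independent and have a common law $\mu$. Each $\xi_k$ has
a continuous distribution.
\end{condition}

We call $\mu$ a \emph{private rule}. Only comparisons within a round matter, so
we take every $\xi_k$ uniform on $[0,1]$. We write $\xi_k(x)$ for the $k$th
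coordinate of a type $x$, and $\cF_k:=\sigma(\xi_1,\dots,\xi_k)$.

The same game can be played with one player at each point of $\bbZ$. Let $c_k$
be the probability that player $0$ survives $k$ rounds of that game; thus
$c_0=1$ and $c_1=1/3$. By Lemma \ref{Lcut} below, the expected number of
survivors of $k$ rounds on the ring differs from $nc_k$ by at most $2$.

\begin{thm}\label{T1}
Suppose that Condition \ref{C1} holds.
\begin{enumerate}
\item\label{T1a}
For every $k\ge0$, we have $c_{k+1}\le c_k/3$ and
\begin{equation}\label{main}
 3.09^{-k}\le c_k\le 3^{-k}.
\end{equation}
\item\label{T1b}
$c_k=3^{-k}$ if and only if $\xi_1,\dots,\xi_k$ are independent.
\item\label{T1c}
For all $n\ge1$ and $k\ge0$,
\begin{equation}\label{tails}
 \P(X_n>k+1)\le nc_k,\qquad \P(X_n\le k)\le 5e^{-nc_k/14}.
\end{equation}
There is an absolute constant $C$ such that, with
$m_n:=\min\{k:nc_k\le1\}$, we have $\E|X_n-m_n|\le C$ and
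\begin{equation}\label{rounds}
 \log_{3.09}n-C\le \E X_n\le\log_3n+C .
\end{equation}
\end{enumerate}
\end{thm}

Note that $\log3/\log3.09>0.973$. Since no constant depends on $\mu$, the rule
may also be chosen with knowledge of $n$. The constant $3$ is best possible. We
do not claim this for $3.09$, but it cannot be replaced by $3.019$; see Example
\ref{Erestart}. Earlier work is discussed in Remark \ref{Rlit} and Example
\ref{EF}.

The proof begins by showing that the types of the survivors form a reversible
Markov chain, whatever the rule. Two consecutive survivors are conditionally
i.i.d., which gives the upper bound. For the lower bound we use two
inequalities for the non-trivial eigenvalues of the chain. A round can reduce
the population by a factor noticeably above $3$ only if these eigenvalues are
large. On the other hand, their sum is, on average over the rounds, at most the
logarithm of the reduction factor minus $1$. Since $\log 3$ is close to $1$,
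the two inequalities together leave very little room.

\subsection{The survivors}

All operators act on $L^2(\mu)$, and an integral operator is identified with
its kernel. In integrals over types we write $dx$ for $\mu(dx)$.

We use the following standard facts; see Simon \cite[Chapters 1, 3 and 9]{Si}.
For a trace class operator $A$ with eigenvalues $a_i$, we have
$\det(1+A)=\prod_i(1+a_i)$, and this determinant is multiplicative, invariant
under similarity and continuous in the trace norm. For a Hilbert--Schmidt
operator $A$, put $\dett(1+A):=\prod_i(1+a_i)e^{-a_i}$. This equals
$\det(1+A)e^{-\tr A}$ if $A$ is trace class. The function $\dett(1-zA)$ is
entire, and equals $\exp(-\sum_{m\ge2}z^m\tr A^m/m)$ for small $z$. For
Hilbert--Schmidt $A$ and $B$,
\begin{equation}\label{det2}
 \dett\bigl((1+A)(1+B)\bigr)=\dett(1+A)\dett(1+B)e^{-\tr AB}.
\end{equation}
Finally, if $A$ and $B$ are positive trace class operators with decreasing
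eigenvalues $a_i$ and $b_i$, then $\tr AB\le\sum_ia_ib_i$ (von Neumann's
inequality).

Start with $K_0(x,y):=1$ and $\psi_0:=1$, and define, for $k\ge1$,
\begin{equation}\label{def}
\begin{gathered}
 L_k(x,y):=K_{k-1}(x,y)\,\ett[\xi_k(y)<\xi_k(x)],\qquad
 W_k:=\sum_{i\ge1}L_k^i,\\
 K_k:=W_kW_k^*,\qquad \psi_k:=L_k\psi_{k-1},\qquad \chi_k:=L_k^*\psi_{k-1}.
\end{gathered}
\end{equation}
Here $L_k$ describes a descent in round $k$, $W_k$ a descending run, and $K_k$
the passage from one peak to the next. These kernels and functions depend only
on the first $k$ coordinates of the types. Ties have probability $0$, so
$K_{k-1}=L_k+L_k^*$.

\begin{lem}\label{Lop}
Let $k\ge1$. The operator $L_k$ is Hilbert--Schmidt with spectrum $\{0\}$, and
$K_k$ is a positive trace class operator. The kernel $K_k$ and the functions
$\psi_k,\chi_k$ are strictly positive a.e., and
\begin{equation}\label{id}
 (1-L_k)^{-1}\chi_k=(1-L_k^*)^{-1}\psi_k=\psi_{k-1},\qquad
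 W_k\chi_k=\psi_k,\qquad W_k^*\psi_k=\chi_k.
\end{equation}
The largest eigenvalue of $K_k$ is $1$. It is simple, with eigenfunction
$\psi_k$.
\end{lem}

\begin{proof}
The statements about $K_k$ and $\psi_k$ hold for $k=0$, and we use induction.
The kernel $L_k$ is square integrable because $K_{k-1}$ is. For $m\ge2$,
\[
 \tr L_k^m=\int L_k(x_1,x_2)\cdots L_k(x_m,x_1)\,dx_1\cdots dx_m=0,
\]
since $\xi_k$ cannot decrease all the way round a cycle. Hence
$\dett(1-zL_k)=1$ for all $z$, and the spectrum of $L_k$ is $\{0\}$. The series
for $W_k$ therefore converges in Hilbert--Schmidt norm, and $K_k$ is positive
and trace class. We have $W_k(x,v)\ge L_k(x,v)>0$ for a.e.\ $(x,v)$ with
$\xi_k(v)<\xi_k(x)$, which gives the strict positivity.

Next, $\psi_k+\chi_k=K_{k-1}\psi_{k-1}=\psi_{k-1}$. This is the first part of
\eqref{id}, and the rest follows by applying $L_k$ and $L_k^*$. Thus
$K_k\psi_k=\psi_k$. Finally,
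\[
 \ip{f}{(1-K_k)f}=\frac12\iint\psi_k(x)K_k(x,y)\psi_k(y)
 \Bigl|\frac{f(x)}{\psi_k(x)}-\frac{f(y)}{\psi_k(y)}\Bigr|^2dx\,dy,
\]
which is strictly positive unless $f$ is a multiple of $\psi_k$.
\end{proof}

\begin{lem}\label{Lmarkov}
Let $k\ge0$. On $\bbZ$, there are a.s.\ infinitely many survivors of $k$ rounds
in both directions. On the event that player $0$ is one of them, list their
types from left to right as $(Z_i)_{i\in\bbZ}$, with $Z_0$ the type of player
$0$. On this event, $(Z_{-a},\dots,Z_b)$ has, for all $a,b\ge0$, the
sub-probability density
\begin{equation}\label{markov}
 \psi_k(x_{-a})\Bigl(\prod_{i=-a}^{b-1}K_k(x_i,x_{i+1})\Bigr)\psi_k(x_b).
\end{equation}
Moreover,
\begin{equation}\label{ck}
 c_k=\|\psi_k\|^2=2\ip{\psi_k}{\psi_{k+1}},\qquad \|\chi_{k+1}\|^2=c_{k+1}.
\end{equation}
\end{lem}

\begin{proof}
Formula \eqref{markov} is clear for $k=0$. Assume it for $k-1$. Between two
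consecutive peaks of round $k$, the numbers fall for $i\ge1$ steps and then
rise for $j\ge1$ steps. Integrating out the intermediate types and summing over
$i$ and $j$ gives the kernel $\sum_{i,j}L_k^i(L_k^*)^j=K_k$. Each of the two
outermost peaks must also beat her outer neighbour. Integrating out that
neighbour gives the factor $L_k\psi_{k-1}=\psi_k$. This proves \eqref{markov}.

Taking $a=b=0$ yields $c_k=\|\psi_k\|^2>0$. The set of survivors is a
translation equivariant function of an i.i.d.\ sequence, so by the ergodic
theorem it has density $c_k$ in both directions. The remaining identities
follow from $\ip{\psi_k}{(L_{k+1}+L_{k+1}^*)\psi_k}=\|\psi_k\|^2$ and
$\|\chi_{k+1}\|^2=\ip{W_{k+1}^*\psi_{k+1}}{\chi_{k+1}}=\|\psi_{k+1}\|^2$.
\end{proof}

For a given $k$, let $(Z,Z')$ have the symmetric probability density
$\psi_k(x)K_k(x,y)\psi_k(y)/c_k$. These are the types of two consecutive
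survivors of $k$ rounds. By \eqref{def} and \eqref{ck},
\begin{equation}\label{theta}
 \theta(Z):=\P\bigl(\xi_{k+1}(Z')<\xi_{k+1}(Z)\mid Z\bigr)
 =\frac{\psi_{k+1}(Z)}{\psi_k(Z)},
 \qquad \frac{c_{k+1}}{c_k}=\E\,\theta(Z)^2 .
\end{equation}

\subsection{The upper bound}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T1}\ref{T1a}]
Let $k\ge1$. We adjoin to $(Z,Z')$ the type $V$ of the valley between them in
round $k$; that is, we give $(Z,V,Z')$ the density
\begin{equation}\label{valley}
 \psi_k(x)W_k(x,v)W_k(y,v)\psi_k(y)/c_k .
\end{equation}
By \eqref{id}, $V$ has density $\chi_k^2/c_k$, and given $V=v$ the types $Z$
and $Z'$ are i.i.d.\ with law
$\nu_v(dx):=\psi_k(x)W_k(x,v)\,dx/\chi_k(v)$. Let $F_v$ be the distribution
function of $\xi_{k+1}$ under $\nu_v$. It is continuous, so
$F_V(\xi_{k+1}(Z))$ is uniform on $[0,1]$. The conditional expectation of this
variable given $Z$ is $\theta(Z)$. By Jensen's inequality,
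\begin{equation}\label{jensen}
 \frac{c_{k+1}}{c_k}=\E\,\theta(Z)^2\le\E\,F_V(\xi_{k+1}(Z))^2=\frac13 .
\end{equation}
Since $c_1=1/3$, the upper bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}\ref{T1b}]
If $\xi_1,\dots,\xi_k$ are independent, the numbers shown in each of the first
$k$ rounds are i.i.d.\ given the earlier rounds, so $c_k=3^{-k}$.

We claim that in this case $K_k$ is injective on $L^2(\cF_k)$. This is true for
$k=0$. Suppose that $g\in L^2(\cF_k)$ and $K_kg=0$. Then $W_k^*g=0$, and thus
$L_k^*g=(1-L_k^*)W_k^*g=0$. Regard $g$ as a function on $[0,1]^k$, and let
$g_t\in L^2(\cF_{k-1})$ be its integral over $(t,1)$ in the last coordinate. By
independence, $L_k^*g(v)=K_{k-1}g_t(v)$ with $t=\xi_k(v)$, and hence
$K_{k-1}g_t=0$ for a.e.\ $t$. By induction $g_t=0$ for a.e.\ $t$, so $g=0$.

We now prove the converse by induction, the case $k=1$ being trivial. Suppose
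that $c_{k+1}=3^{-k-1}$. Then $c_k=3^{-k}$, so $\xi_1,\dots,\xi_k$ are
independent, and there is equality in \eqref{jensen}. Hence, for a.e.\ $v$,
\[
 F_v(\xi_{k+1}(x))=\theta(x)\qquad\text{for $\nu_v$-a.e.\ }x,
\]
and $\nu_v$ is equivalent to the restriction of $\mu$ to
$\{\xi_k>\xi_k(v)\}$. Take two such types $v,w$ with $\xi_k(v)\le\xi_k(w)$.
Then $F_v=F_w$ a.e.\ with respect to $dF_w$, and so, by continuity, on the
support of $dF_w$. On this support $F_w$ takes every value in $(0,1)$. Both
functions are monotone, so $F_v=F_w$ everywhere.

Thus $F_v$ equals a fixed function $F$ for a.e.\ $v$. Put
$h_t:=\mu(\xi_{k+1}\le t\mid\cF_k)-F(t)$. The density of $\nu_v$ is
$\cF_k$-measurable, so $W_k^*(\psi_kh_t)=0$. By the claim, $h_t=0$ for every
$t$. In other words, $\xi_{k+1}$ is independent of $\cF_k$.
\end{proof}

\subsection{The lower bound}

Let $1=\lambda_{k,0}>\lambda_{k,1}\ge\lambda_{k,2}\ge\dots\ge0$ be the
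eigenvalues of $K_k$, and put
\[
 \tau_k:=\sum_{i\ge1}\lambda_{k,i},\qquad
 \sigma_k:=\sum_{i\ge1}\frac{\lambda_{k,i}}{i^2},\qquad
 D_k:=\prod_{i\ge1}(1-\lambda_{k,i}).
\]
Thus $\tau_0=\sigma_0=0$, $D_0=1$ and $0<D_k\le e^{-\tau_k}$. We first bound
the gain in a single round.

\begin{lem}\label{Lgain}
For $k\ge0$, we have $\log(c_k/c_{k+1})\le\log3+3\sigma_k/\pi^2$.
\end{lem}

\begin{proof}
Apply the distribution function of $\xi_{k+1}(Z)$ to $\xi_{k+1}(Z)$ and
$\xi_{k+1}(Z')$. This gives uniform variables $U=u(Z)$ and $U'=u(Z')$, in the
same order. Let $S:=2\theta(Z)-1=\E(\sgn(U-U')\mid Z)$. By symmetry, $\E S=0$
and $\E\,S(2U-1)=\E|U-U'|$. Since $\E(2U-1)^2=1/3$, \eqref{theta} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
 \frac{c_{k+1}}{c_k}=\frac{1+\E S^2}4\ge\frac{1+3(\E|U-U'|)^2}4 .
\end{equation}
For $0\le t\le1$, let $f_t:=(\ett[u\le t]-t)\psi_k/\sqrt{c_k}$. Let $G$ be the
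positive operator with kernel $\int_0^1f_t(x)f_t(y)\,dt$. Then
\begin{align*}
 \E|U-U'|&=\int_0^1\E\bigl(\ett[U\le t]-\ett[U'\le t]\bigr)^2dt\\
 &=2\int_0^1\bigl(t(1-t)-\ip{f_t}{K_kf_t}\bigr)\,dt=\frac13-2\tr K_kG.
\end{align*}
The non-zero eigenvalues of $G$ are those of the kernel
$\ip{f_s}{f_t}=s\wedge t-st$ on $[0,1]$. This is the covariance of the Brownian
bridge, with eigenvalues $(\pi i)^{-2}$, $i\ge1$. Moreover $G\psi_k=0$. Von
Neumann's inequality on the orthogonal complement of $\psi_k$ yields
$\tr K_kG\le\sigma_k/\pi^2$.

Put $y:=3\sigma_k/\pi^2$, so that $0\le y\le1/2$. We have shown that
$\E|U-U'|\ge(1-2y)/3$, and \eqref{cs} gives
$3c_{k+1}/c_k\ge1-y+y^2\ge e^{-y}$.
\end{proof}

The next two lemmas come from one factorization. Fix $k\ge1$, write $L=L_k$ and
$K=K_{k-1}=L+L^*$, and let $z$ and $u$ be real. The operator
$(1-zL)(1-zL^*)=1-zK+z^2LL^*$ differs from the identity by a trace class
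operator. Since $\dett(1-zL)=\dett(1-zL^*)=1$, \eqref{det2} gives
\begin{equation}\label{volt}
 \det(1-zK+z^2LL^*)=e^{-z\tr K}.
\end{equation}
Let $W(z):=(1-zL)^{-1}-1$ and $Q(z):=W(z)W(z)^*$, so that $Q(1)=K_k$. Then
\[
 (1-zL)\bigl(1+uQ(z)\bigr)(1-zL^*)=1-zK+(1+u)z^2LL^*.
\]
The left side is the product of $(1-zL)(1+uQ(z))(1-zL)^{-1}$ and the operator
in \eqref{volt}. Hence
\begin{equation}\label{fact}
 \det\bigl(1+uQ(z)\bigr)=e^{z\tr K}\det\bigl(1-zK+(1+u)z^2LL^*\bigr).
\end{equation}

\begin{lem}[trace formula]\label{Ltrace}
For $k\ge0$,
\begin{equation}\label{trace}
 c_k=D_k\exp\Bigl(-\sum_{j=0}^{k-1}\tr K_j\Bigr).
\end{equation}
In particular, $\log(1/c_k)\ge k+\sum_{j=1}^k\tau_j$.
\end{lem}

\begin{proof}
Let $k\ge1$. Take $u=-1$ in \eqref{fact}, divide by $1-z$, and let $z\to1$. The
right side tends to $e^{\tr K}D_{k-1}$.

For the left side, note that $Q(z)$ is differentiable in the trace norm. Write
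$1-Q(z)$ in block form with respect to the span of $\psi_k$ and its orthogonal
complement. The off-diagonal blocks are $O(|1-z|)$. The block on the complement
is invertible at $z=1$, with determinant $D_k$. Taking a Schur complement, we
see that the limit is $D_k\ip{\psi_k}{Q'(1)\psi_k}/c_k$. Now
$W'(1)=(1-L)^{-1}L(1-L)^{-1}$, so \eqref{id} and \eqref{ck} give
\[
 \ip{\psi_k}{Q'(1)\psi_k}=2\ip{\psi_k}{W'(1)\chi_k}
 =2\ip{\psi_{k-1}}{L\psi_{k-1}}=c_{k-1}.
\]
Thus $c_k/D_k=e^{-\tr K_{k-1}}c_{k-1}/D_{k-1}$, which proves \eqref{trace}. The
last statement follows from $\tr K_j=1+\tau_j$ and $D_k\le e^{-\tau_k}$.
\end{proof}

Together with $\sigma_k\le\tau_k$, these two lemmas already yield
$c_k\ge3.14^{-k}$. We improve this by showing that the trace cannot be
concentrated on the first few eigenvalues.

\begin{lem}\label{Lspread}
For $k\ge1$, we have $\tau_k\ge\frac67\sigma_k+0.045$.
\end{lem}

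\begin{proof}
Put $A:=1+64LL^*$ and $B:=8A^{-1/2}KA^{-1/2}$, and let $b_0\ge b_1\ge\dots\ge0$
be the eigenvalues of $B$. Since $A-8K=(1-8L)(1-8L^*)\ge0$, we have $b_i\le1$.
Since $A\ge1$, we also have $b_i\le8\lambda_{k-1,i}$. By \eqref{volt} with
$z=-8$,
\[
 \det A\,\det(1+B)=\det(A+8K)=e^{8\tr K}.
\]
Hence \eqref{fact}, with $z=1$ and $u=63$, gives
\[
 \det(1+63K_k)=e^{\tr K}\det A\,\det(1-B/8)
 =\prod_{i\ge0}e^{9\lambda_{k-1,i}}\,\frac{1-b_i/8}{1+b_i}.
\]
The factor with $i=0$ is at least $7e^9/16$. Every other factor is at least
$1$, because $e^{9b/8}(1-b/8)/(1+b)$ equals $1$ at $b=0$ and has logarithmic
derivative $\frac b{1+b}-\frac b{8(8-b)}\ge0$ on $[0,1]$. Dividing by
$1+63\lambda_{k,0}=64$, we obtain
\begin{equation}\label{logsum}
 \sum_{i\ge1}\log(1+63\lambda_{k,i})\ge9+\log7-10\log2 .
\end{equation}

For $x\ge0$ and $0\le p<1$, we have $\log(1+x)\le(1-p)x-p-\log(1-p)$. Apply
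this to the $i$th term with $p_i:=6/(7i^2)$. For $i\ge2$ we have
$-p_i-\log(1-p_i)\le p_i^2$, and
$\sum_{i\ge2}p_i^2=\frac{36}{49}(\frac{\pi^4}{90}-1)<0.061$. The left side of
\eqref{logsum} is therefore at most
$63\tau_k-54\sigma_k+\log7-\frac67+0.061$. Consequently
\[
 63\tau_k-54\sigma_k\ge9+\tfrac67-10\log2-0.061>2.86>63\cdot0.045. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{main}]
Let $\Sigma:=\sum_{j=1}^k\sigma_j$. By Lemmas \ref{Ltrace} and \ref{Lspread} on
the left, and Lemma \ref{Lgain} on the right,
\[
 1.045\,k+\frac67\Sigma\le\log\frac1{c_k}\le k\log3+\frac3{\pi^2}\Sigma .
\]
Since $\log3-1.045<0.05362$ and $\frac67-\frac3{\pi^2}>0.553$, it follows that
$\Sigma\le0.097\,k$. Since $3/\pi^2<0.304$, we get
$\log(1/c_k)\le(\log3+0.0295)k\le k\log3.09$.
\end{proof}

\subsection{The number of rounds}

Let $I$ be a finite interval of players on $\bbZ$ or on a ring; it may be a
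whole ring cut open at one place. Let $N_k(I)$ be the number of players in $I$
who survive $k$ rounds. Consider also the \emph{inner game}, played by $I$
alone, in which the first and last remaining players are never counted as
peaks. (This is version (i) of the linear game in \cite[Example 3.9]{JLL},
continued until nobody is left.) Let $A_k(I)$ be the number of survivors of $k$
rounds of the inner game. It depends only on the types in $I$.

\begin{lem}\label{Lcut}
We have $A_k(I)\le N_k(I)\le A_k(I)+2$. In particular,
$|I|c_k-2\le\E A_k(I)\le|I|c_k$.
\end{lem}

\begin{proof}
We show the following by induction on $k$. If $A_k(I)\ge1$, the inner survivors
form a block of consecutive true survivors, and $I$ contains at most one
further true survivor on each side of it. If $A_k(I)=0$, then $N_k(I)\le2$.

Suppose first that the block has at least two members. In the next round its
interior members have the same fate in both games. On each side there remain an
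end of the block and at most one further player, adjacent to that end. Two
adjacent players cannot both survive, so the assertion persists. If instead the
block has at most one member, it is empty after the next round. In this case
$I$ contains at most three true survivors, which are consecutive, and at most
two of them survive.

The last statement follows by taking expectations on $\bbZ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}\ref{T1c}]
Let $I$ be the whole ring. If $A_k(I)=0$, at most two players are left after
$k$ rounds, so $X_n\le k+1$. Hence $\P(X_n>k+1)\le\E A_k(I)\le nc_k$.

For the other tail, work first on $\bbZ$, and let
$T:=\min\{t\ge1:A_k([1,t])\ge1\}$. This is a stopping time for the sequence of
types. It is a.s.\ finite by Lemmas \ref{Lmarkov} and \ref{Lcut}. Starting
afresh after $T$, we cut the positive integers into intervals with i.i.d.\
lengths. Each of them contains at most three survivors, by Lemma \ref{Lcut}
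applied to the interval without its last point. The survivors have density
$c_k$, so the law of large numbers gives $\E T\le3/c_k$. Thus
$\P(T\le\ell)\ge1/2$ for $\ell:=\lceil6/c_k\rceil\le7/c_k$.

The ring contains $b:=\lfloor n/\ell\rfloor\ge nc_k/7-1$ disjoint arcs of
length $\ell$. Independently, and with probability at least $1/2$, each arc has
an initial segment with $A_k\ge1$, and then it contains a survivor. Therefore
\[
 \P(X_n\le k)\le(b+1)2^{-b}\le3e^{-b/2}\le5e^{-nc_k/14}.
\]

Since $c_{k+1}\le c_k/3$, \eqref{tails} gives, for $j\ge0$,
\[
 \P(X_n>m_n+1+j)\le3^{-j},\qquad \P(X_n\le m_n-1-j)\le5e^{-3^j/14}.
\]
Hence $\E|X_n-m_n|$ is bounded by an absolute constant. Finally, \eqref{main}
gives $\log_{3.09}n\le m_n\le\lceil\log_3n\rceil$, and \eqref{rounds} follows.
\end{proof}

\begin{rem}\label{Rlit}
The earlier results that we know of concern two particular rules: redrawing
\cite{JLL} and keeping \cite{KZ} (see Example \ref{EF}). For redrawing,
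\cite{JLL} proves a periodic limit law for $X_n$, which is more precise than
Theorem \ref{T1}\ref{T1c}. We do not prove a limit law here, either for general
rules or for Franklin's.

Several ingredients of the proof have precedents. For $k=1$, \eqref{valley}
gives the density $3(1-s)te^{t-s}$ of a valley $s$ and the following peak $t$,
found by Romik \cite{Ro}. Zaliapin and Kovchegov \cite{ZK} use the fact that
the local minima of a symmetric random walk with continuous steps form another
such walk; there the reduction factor is $4$. Integral operators were applied
to consecutive patterns in permutations by Ehrenborg, Kitaev and Perry
\cite{EKP}. The factorization behind \eqref{fact} is of Wiener--Hopf type, and
identities such as \eqref{volt} belong to the classical theory of Volterra
operators \cite{GK}.
\end{rem}

\begin{rem}
The proofs of Lemma \ref{Lcut} and Theorem \ref{T1}\ref{T1c} apply unchanged to
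$n$ players on a line, with either of the conventions for the end players in
\cite[Example 3.9]{JLL}, if we stop when at most one player is left.
\end{rem}

\section{Extensions: the best next number}

Theorem \ref{T1} identifies the worst private rule. We can also identify the
best choice for the next round, provided that so far the numbers have only been
kept or reversed.

\begin{thm}\label{T2}
Suppose that Condition \ref{C1} holds, with uniform marginals. Let $k\ge1$, and
suppose that each of $\xi_1,\dots,\xi_k$ is either a.s.\ equal to $\xi_1$ or
a.s.\ equal to $1-\xi_1$. Then, among all choices of $\xi_{k+1}$, the
proportion $c_{k+1}$ is smallest if and only if $\xi_{k+1}=\xi_1$ a.s.\ or
$\xi_{k+1}=1-\xi_1$ a.s.
\end{thm}

\begin{proof}
For $j\le k$, the kernel $K_j$ and the function $\psi_j$ depend on the types
only through $\xi_1$, and we regard them as defined on $[0,1]$. We claim that
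\begin{equation}\label{green}
 K_j(s,t)=f(s\wedge t)\,g(s\vee t),
\end{equation}
where $f$ and $g$ (which depend on $j$) are continuous on $[0,1]$ and positive
on $(0,1)$, and where $f/g$ is strictly increasing on $(0,1)$ if $j\ge1$.

For $j=0$ take $f=g=1$. The form \eqref{green} is preserved by the reflection
$s\mapsto1-s$, so in the induction step we may assume that $\xi_{j+1}=\xi_1$.
With $\Phi(s):=\int_0^sfg$, summing the series in \eqref{def} gives
\[
 W_{j+1}(s,v)=g(s)f(v)e^{\Phi(s)-\Phi(v)}\ett[v<s].
\]
Hence $K_{j+1}$ has the form \eqref{green}, with $g$ and $f$ replaced by
\begin{equation}\label{update}
 \tilde g(s)=g(s)e^{\Phi(s)},\qquad
 \tilde f(s)=\tilde g(s)\int_0^sf(v)^2e^{-2\Phi(v)}\,dv .
\end{equation}
This proves the claim.

Now take $j=k$, and write $\psi=\psi_k$ and $r=f/g$. The equation
$K_k\psi=\psi$ reads
\[
 \frac{\psi(s)}{g(s)}=\int_0^1\bigl(r(s)\wedge r(t)\bigr)g(t)\psi(t)\,dt .
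\]
Thus $\psi/g$ is strictly increasing. Dividing by $r(s)$ shows that $\psi/f$ is
strictly decreasing.

Consider three types whose first coordinates are $a<b<c$. Let $w_a$ be the
density \eqref{markov} of three consecutive survivors having these types, with
the one belonging to $a$ in the middle position. Define $w_b$ and $w_c$ in the
same way. By \eqref{green},
\begin{equation}\label{middle}
 \frac{w_b}{w_a}=\frac{\psi(a)/f(a)}{\psi(b)/f(b)}>1,\qquad
 \frac{w_b}{w_c}=\frac{\psi(c)/g(c)}{\psi(b)/g(b)}>1 .
\end{equation}
By \eqref{ck}, the peaks and the valleys of round $k+1$ each have density
$c_{k+1}$. The other players in that round are those whose number is the median
of their own and their two neighbours' numbers. Hence
\[
 c_k-2c_{k+1}=2\iiint_{\xi_1(x)<\xi_1(y)<\xi_1(z)}w_{\xi_1(m)}\,dx\,dy\,dz,
\]
where $m$ is the one of $x,y,z$ with the median value of $\xi_{k+1}$. By
\eqref{middle}, the right side is largest if and only if $m=y$ a.e.

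This condition says that $\xi_1$ and $\xi_{k+1}$ put a.e.\ triple in the same
order or in opposite orders. It holds for $\xi_{k+1}=\xi_1$ and for
$\xi_{k+1}=1-\xi_1$. Conversely, suppose that it holds. Then
\[
 \varepsilon(x,y):=\sgn\bigl(\xi_1(x)-\xi_1(y)\bigr)
 \sgn\bigl(\xi_{k+1}(x)-\xi_{k+1}(y)\bigr)
\]
takes the same value on the three pairs of a.e.\ triple, so it is a.e.\ equal
to a constant $\varepsilon=\pm1$. Integrating
$\sgn(\xi_{k+1}(x)-\xi_{k+1}(y))=\varepsilon\sgn(\xi_1(x)-\xi_1(y))$ over $y$
gives $2\xi_{k+1}-1=\varepsilon(2\xi_1-1)$ a.s.
\end{proof}

In particular, the two constants compared in \cite{JLL} are the extreme values
over all private rules.

\begin{cor}\label{Ctwo}
Under Condition \ref{C1}, with uniform marginals,
\[
 \frac{3e^4-48e^2+233}{384}\le c_2\le\frac19 .
\]
There is equality on the left if and only if $\xi_2=\xi_1$ a.s.\ or
$\xi_2=1-\xi_1$ a.s., and on the right if and only if $\xi_1$ and $\xi_2$ are
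independent.
\end{cor}

\begin{proof}
By Theorems \ref{T1} and \ref{T2}, it only remains to compute $c_2$ when
$\xi_2=\xi_1$. We have $\psi_1(s)=s$, and \eqref{update} gives
$K_1(s,t)=\sinh(s\wedge t)e^{s\vee t}$. Hence
$\psi_2(s)=e^s(s\cosh s-\sinh s)$, and $\int_0^1\psi_2(s)^2\,ds$ has the stated
value, in agreement with \cite{JLL,KZ}.
\end{proof}

\section{Examples}

\begin{example}[Franklin's algorithm]\label{EF}
Let $\xi_k=\xi_1$ for all $k$. A round then corresponds to a Horton pruning of
the level set tree of an i.i.d.\ sequence. Kovchegov and Zaliapin \cite{KZ}
identify the shape of this tree with that of Kingman's coalescent, and $c_k$ is
their asymptotic proportion $\mathcal N_{k+1}$ of branches of order $k+1$. They
prove that the Horton exponent $R=\lim c_k^{-1/k}$ exists and satisfies
$2\le R\le4$, and they find numerically that $R=3.043827\ldots$. As a special
case of Theorem \ref{T1}, we obtain $3\le R\le3.09$. According to their
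numerical value, Franklin's rule achieves about half of the gain over redrawing
that \eqref{main} allows.
\end{example}

\begin{example}[redrawing in every second round]\label{Erestart}
Let $\xi_1,\xi_3,\xi_5,\dots$ be independent, and let $\xi_{2j}=\xi_{2j-1}$.
Then $c_{2j}=c_2^{\,j}$, where $c_2$ is the lower bound in Corollary
\ref{Ctwo}. Since $c_2^{-1/2}=3.0194\ldots$, the best constant in the lower
bound of \eqref{main} lies between $3.0194$ and $3.09$.
\end{example}

\begin{example}[reversing]\label{Erev}
Let $\xi_{k+1}=1-\xi_k$, so that peaks and valleys of the original numbers
survive alternately. For $n=16$ this rule is strictly faster than Franklin's,
in the stochastic order.

A ring with at least two players has as many valleys as peaks. The two rules
therefore leave the same number of players after one round, and also after two,
so they have the same $\P(X_{16}\le j)$ for $j\le2$. Further, $X_{16}\le4$,
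with equality if and only if exactly every second player survives each of the
first three rounds.

There are $8$ possible positions for the two finalists, and these positions
prescribe the outcome of every comparison in the first three rounds. Consider
two consecutive intended survivors of round $j$, with original numbers $s$ and
$t$. Let $G_j(s,t)$ be the conditional probability that all the comparisons of
rounds $1,\dots,j$ on the arc between them come out as prescribed. Then $G_0=1$
and
\[
 G_j(s,t)=\int G_{j-1}(s,v)G_{j-1}(v,t)\,dv,\qquad
 \P(X_{16}=4)=8\int_0^1\!\!\int_0^1G_3(s,t)^2\,ds\,dt .
\]
The first integral is over $0<v<s\wedge t$ if $\xi_j=\xi_1$, and over
$s\vee t<v<1$ if $\xi_j=1-\xi_1$.

For Franklin's rule, $G_3=(s\wedge t)^7/63$ and $\P(X_{16}=4)=1/59535$. For the
reversing rule, $G_2=st(1-s\vee t)$ and $G_3=s(1-s)t(1-t)(s\wedge t)^3/3$, so
\[
 \P(X_{16}=4)=\frac{16}9\Bigl(\frac1{9828}-\frac1{6825}+\frac1{18480}\Bigr)
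 =\frac{101}{6081075}<\frac1{59535}.
\]
We have not proved that reversing remains faster as $n\to\infty$, and we do not
know which private rule is asymptotically the fastest.
\end{example}

\begin{example}[two counterexamples]\label{Eborrow}
Both bounds in \eqref{main} fail if a player may use information received from
her neighbours. Suppose that before each odd round every remaining player draws
two new independent numbers $\xi$ and $\eta$. She shows $\xi$, and also tells
$\eta$ to her two neighbours, for use in the next round. For both rules below,
$c_{2j}=c_2^{\,j}$.

In the first rule, a survivor shows in the even round the number $\eta$ of the
neighbour who had the smaller $\xi$. Ties are broken by the survivors' own
$\xi$. Two survivors of the first round borrow from the player at a given site
if and only if that player has the smallest $\xi$ of the five centred there,
and both her neighbours beat their outer neighbours. This has probability
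$\frac15\cdot\frac14=\frac1{20}$, and such tied pairs are disjoint. Given all
the numbers $\xi$, a tied pair leaves one survivor with probability $1/2$ and
otherwise none, while every other player survives with probability $1/3$. Hence
\[
 c_2=\frac12\cdot\frac1{20}+\frac13\Bigl(\frac13-\frac2{20}\Bigr)
 =\frac{37}{360},\qquad c_2^{-1/2}=3.119\ldots>3.09 .
\]

In the second rule, $\eta$ is standard normal, and a survivor shows the $\eta$
of her right neighbour minus that of her left neighbour. Condition on all the
numbers $\xi$. Two consecutive survivors show numbers with covariance $-1$ if
they had a common neighbour, and all other covariances vanish. A player
survives if the two differences between her number and those of the adjacent
survivors are positive. These differences are jointly normal with correlation
$\rho=1/2$, $3/\sqrt{24}$ or $2/3$, according as she shared $0$, $1$ or $2$
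neighbours. Her probability of survival is
$\frac14+\frac1{2\pi}\arcsin\rho$, which equals $1/3$ in the first case and is
larger in the other two. Hence $c_2>1/9$.
\end{example}

\end{document}
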